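\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\logeps}{\log(\eps^{-1})}
\newcommand{\freg}{f^{\mathrm{(reg)}}}
\newcommand{\hf}{\hat f}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\Lambda}

\begin{document}

\begin{center}
{\bf Minimax risk bounds in regression\\ without conditional moment assumptions}\\[12pt]
{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small
\noindent{\sc Abstract:}
Fast rates in least squares regression usually require a uniform bound on the conditional variance of the output. Audibert and Catoni showed on a two-dimensional example that the rate can fall to $1/\sqrt n$ without it. We determine what can be guaranteed when the output is square integrable and nothing else is assumed about the distribution.

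Take any class of functions of finite $L^\infty$ diameter $H$, and let $\gamma_j$ be the largest margin at which it shatters $j$ points. For each $k\le n$ we construct an estimator satisfying, for every distribution and every $\eps$, with probability at least $1-\eps$, an oracle inequality with a numerical leading constant and a remainder of order
\[
\frac{\gamma_1^2+\dots+\gamma_k^2+H^2\logeps}{k}+\frac{\sigma^2k}{n},
\]
where $\sigma^2$ is the unconditional variance of the noise. Once minimized in $k$ and capped at $H^2$, this remainder is optimal up to a numerical constant, for every sequence $(\gamma_j)$, every $\sigma\ge0$ and every $\eps\le 1/16$. The class need not be convex, and no regularity of $(\gamma_j)$ is required.
\\[8pt]
{\sc 2020 Mathematics Subject Classification:} 62G08, 62G35, 68Q32.\\[8pt]
{\sc Keywords:} Least squares regression, Heavy tails, Heteroscedastic noise, Shattering, Min-max estimators, Risk bounds, Statistical learning theory
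}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

\subsection*{The statistical task}

We observe $n$ independent copies $Z_i=(X_i,Y_i)$ of a pair $(X,Y)$ with unknown distribution $P$ on $\X\times\R$, and we assume that $\E Y^2<\infty$. A function $f:\X\to\R$ has risk $R(f)=\E\{[Y-f(X)]^2\}$. The risk is smallest at $\freg(x)=\E(Y|X=x)$, and we put
\[
\sigma^2=R(\freg).
\]
We are given a class $\cF$ of functions whose $L^\infty$ diameter
\[
H=\sup_{f,f'\in\cF,\ x\in\X}|f(x)-f'(x)|
\]
is positive and finite. We look for the smallest remainder $\rho$ such that some estimator $\hf$ satisfies, with probability at least $1-\eps$,
\begin{equation}\label{eq:target}
R(\hf)-R(\freg)\le\kappa\Big[\inf_{\cF}R-R(\freg)\Big]+\rho .
\end{equation}
The remainder may depend on $P$ only through $\sigma$. Thus the input distribution is arbitrary, the noise may be skewed and heavy-tailed, and its conditional variance is an unknown, possibly unbounded, function of the input. When $\freg\in\cF$, Inequality \eqref{eq:target} bounds the excess risk by $\rho$.

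\medskip\noindent{\bf Notation.}
The class $\cF$ shatters $x_1,\dots,x_k$ with margin $t>0$ if there are real numbers $a_1,\dots,a_k$ such that, for any $e\in\{-1,1\}^k$, some $f\in\cF$ satisfies $e_i[f(x_i)-a_i]\ge t$ for all $i$. The largest such $k$ is the fat-shattering dimension $v(t)$ of \cite{KS}. The \emph{shattering numbers} of $\cF$ and the sums of their squares are
\[
\gamma_k=\sup\{t>0: v(t)\ge k\},\qquad \Gamma_k=\gamma_1^2+\dots+\gamma_k^2,
\]
with $\sup\emptyset=0$. We have $\gamma_1=H/2$, and both $\gamma_k$ and $\Gamma_k/k$ are nonincreasing.

The letter $\kappa$ stands for positive numerical constants, which may change from line to line. We write $a\lesssim b$ for $a\le\kappa b$, and $a\asymp b$ when also $b\lesssim a$. The norm of $L^2(P)$ is $\|\cdot\|_P$. On $\R^N$, the Euclidean norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ are computed on the coordinates in $I$. The usual measurability conventions are in force.

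\subsection*{Why this task is of interest}

There are three reasons. First, a bound on the conditional variance is a statement about every region of the input space, including regions that the sample never visits. The number $\sigma^2$ is a much more modest quantity: it is at most the risk of any prediction function.

Secondly, the task is raised by the work of Audibert and Catoni \cite{AC}. They removed exponential moment conditions and logarithmic factors from the analysis of linear regression, and proved that their remaining condition, on the conditional second moment, cannot be dropped without changing the rate. One would like to know what the rate then becomes, and for which classes it changes.

Thirdly, the task contains noiseless learning as the case $\sigma=0$. A bound with the correct dependence on $\sigma$ must therefore include the optimal sample complexity of binary classification in the realizable case, where the removal of a logarithmic factor is known to be delicate.

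\subsection*{Outline and contributions}

Section~\ref{sec:survey} reviews earlier bounds. Section~\ref{sec:main} states the upper bound (Theorem~\ref{th:main}) and the lower bound (Theorem~\ref{th:lower}). Together they show that, among the classes with given shattering numbers, a hyperrectangle is the hardest one, and they give its minimax risk up to numerical constants. Section~\ref{sec:est} describes the estimator, and Section~\ref{sec:proofs} contains the proofs. The appendix proves the standard lemmas that we use.

The main contribution is Proposition~\ref{pr:core}. It compares any two functions of the class at all scales, in such a way that each part of the noise is paid for essentially at one scale only. This is why the squares of the shattering numbers add up, whereas an entropy integral would add up square roots.

\section{A survey of known results}\label{sec:survey}

\subsection{Conditional and unconditional moments}

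The starting point is the following pair of results.

\begin{thm}[{\cite[Theorems 4.1 and A.1]{AC}}]\label{th:ac}
Let $\cF$ consist of the linear combinations of $d$ functions with coefficients in a compact convex set, and let $f^*$ minimize $R$ on $\cF$. If $\E\{[Y-f^*(X)]^2|X\}\le s^2$, there is a randomized estimator such that, for any $\eps>0$, with probability at least $1-\eps$,
\[
R(\hf)-R(f^*)\le(2s+H)^2\,\frac{16.6\,d+12.5\log(2\eps^{-1})}{n}.
\]
On the other hand, there is such a class, with $d=2$ and $H=2$, for which the minimax expected excess risk over the distributions with $\freg\in\cF$ and $\mathrm{Var}(Y)\le1$ is at least $1/(4\sqrt n)$.
\end{thm}

Much of the later work on heavy tails keeps a conditional assumption, or takes the noise independent of the input. See \cite{MVZ} for linear classes and \cite{HW,KP,LN} for nonparametric ones. Unconditional moments were treated by Audibert \cite{Aud} for finite classes. Baraud and Maillard \cite{BM} work with moments averaged over a fixed design. They measure the error in absolute loss, and compare functions through the sign of their difference, as we will do at each scale.

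\subsection{Bounds through shattering}

The fat-shattering dimension governs uniform convergence \cite{ABCH,BL}, at scales and rates that were recently sharpened in \cite{AMMSW,AHMW}. It also controls entropy \cite{MV,RV}. In particular, Rudelson and Vershynin \cite{RV} bound Rademacher averages by the integral of $\sqrt{v(t)}$.

Combined with least squares on a net, these tools give access to the power of $n$ in \eqref{eq:target} for a fixed $\sigma>0$. However, they lead to $\sigma+H$ where we have $\sigma$, and to $(\sum_{j\le k}\gamma_j/\sqrt j)^2$ where we have $\Gamma_k$. For $\gamma_j=j^{-1/2}$, this is $\log^2k$ instead of $\log k$. For bounded outputs and polynomial entropy, rates in the well-specified and misspecified cases are given in \cite{RST}.

\subsection{Small noise}

For bounded outputs, Srebro, Sridharan and Tewari \cite{SST} bound the excess risk of the empirical risk minimizer by a quantity of order $(\inf_\cF R)^{1/2}\,\mathfrak R_n\log^{3/2}n+\mathfrak R_n^2\log^3n$, where $\mathfrak R_n$ is the worst-case Rademacher average. For binary classes of Vapnik--Chervonenkis dimension $d$ and no noise, the optimal rate $[d+\logeps]/n$ is due to Hanneke \cite{Han}, after the bound in expectation of \cite{HLW}. Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ} gave another proof, by a general conversion of leave-one-out bounds into deviation bounds. For nonconvex real-valued classes, noiseless learning can be much easier than shattering suggests \cite{AHKKV}.

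\subsection{Conclusion of the survey}

None of these results identifies the best remainder in \eqref{eq:target}. The bounds for general classes lose logarithmic factors, do not improve as $\sigma$ tends to zero, or need more than a finite variance.

\section{A tight risk bound for arbitrary bounded classes}\label{sec:main}

\subsection{The upper bound}

\begin{thm}\label{th:main}
Let $1\le k\le n$. The estimator $\hf_{n,k}$ of Section~\ref{sec:est}, which requires only the knowledge of $\cF$ and $k$, has the following property. For any distribution $P$ with $\E Y^2<\infty$ and any $0<\eps<1$, with probability at least $1-\eps$,
\[
R(\hf_{n,k})-R(\freg)\le\kappa\bigg\{\inf_\cF R-R(\freg)+\frac{\Gamma_k+H^2\logeps}{k}+\frac{\sigma^2k}{n}\bigg\},
\]
where $\kappa$ is a numerical constant.
\end{thm}
\begin{proof}
See Section~\ref{sec:pmain}.
\end{proof}

The middle term is the bound that the theorem gives for $k$ noiseless observations. Noise thus acts as a reduction of the sample size from $n$ to $k$, at the price $\sigma^2k/n$. For each $k$, the deviations are exponential at all confidence levels. The best $k$ depends on $\sigma$ and $\eps$.

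\subsection{The lower bound}

Let $\mathcal M_n(\cF,\sigma,\eps)$ be the infimum of the numbers $\rho$ for which some estimator satisfies $R(\hf)-R(\freg)\le\rho$ with probability at least $1-\eps$, under every $P$ such that $\freg\in\cF$ and $R(\freg)\le\sigma^2$. For a sequence $G=(G_k)_{k\ge1}$, put
\[
\rho_n(G)=\min\bigg\{G_1,\ \min_{1\le k\le n}\Big[\frac{G_k+G_1\logeps}{k}+\frac{\sigma^2k}{n}\Big]\bigg\}.
\]
When $\freg\in\cF$, any element of $\cF$ has excess risk at most $H^2=4\Gamma_1$. Hence Theorem~\ref{th:main} gives $\mathcal M_n(\cF,\sigma,\eps)\lesssim\rho_n(\Gamma)$.

Say that $\cF$ \emph{contains a box} with half-sides $w_1,\dots,w_m\ge 0$ if there are distinct points $x_0,\dots,x_m$ and real numbers $a_0,\dots,a_m$ such that, for any $e\in\{-1,1\}^m$, some $f\in\cF$ satisfies $f(x_0)=a_0$ and $f(x_i)=a_i+e_iw_i$ for $1\le i\le m$. Let $B_k$ be the supremum of $\sum_iw_i^2$ over these boxes with $m\le k$.

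\begin{thm}\label{th:lower}
For any $n\ge2$, $\sigma\ge0$ and $0<\eps\le1/16$,
\[
\mathcal M_n(\cF,\sigma,\eps)\gtrsim\rho_n(B).
\]
If $\cF$ is convex, then $B_k\ge\max_{j\le k}j\gamma_{j+1}^2$.
\end{thm}
\begin{proof}
See Section~\ref{sec:plower}.
\end{proof}

\begin{cor}\label{co:exact}
Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ with $\gamma_1>0$. For any $n\ge2$, $\sigma\ge0$ and $0<\eps\le1/16$,
\[
\sup_\cF\mathcal M_n(\cF,\sigma,\eps)\asymp\rho_n(\Gamma),
\]
where the supremum is over the classes with shattering numbers $(\gamma_k)$.
\end{cor}
\begin{proof}
Consider the functions on $\{0,1,2,\dots\}$ such that $f(0)=0$ and $|f(j)|\le\gamma_j$ for $j\ge1$. This class has shattering numbers $(\gamma_k)$ and satisfies $B_k=\Gamma_k$.
\end{proof}

\subsection{Examples and comments}

Suppose that no set of $d+1$ points is shattered. This holds for the classes of Theorem~\ref{th:ac}, and for all classes of pseudo-dimension $d$. Then $\Gamma_k\le dH^2/4$, and
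\[
\mathcal M_n(\cF,\sigma,\eps)\lesssim\sigma H\sqrt{\frac{d+\logeps}{n}}+H^2\,\frac{d+\logeps}{n}.
\]
The first term matches the lower bound of Theorem~\ref{th:ac}. For a binary class and $\sigma=0$, thresholding $\hf_{n,n}$ at $1/2$ recovers the bound of \cite{Han}.

Suppose now that $\gamma_k$ is of order $k^{-\alpha}$. Bounded monotone functions correspond to $\alpha=1$, and H\"older balls of smoothness $s$ on $[0,1]^m$ to $\alpha=s/m$. For $\sigma\le1$ and fixed $\alpha$ and $\eps$, the order of $\rho_n(\Gamma)$ is
\[
\begin{cases}
\sigma/\sqrt n+1/n,&\alpha>1/2,\\
\sigma\sqrt{(\log n)/n}+(\log n)/n,&\alpha=1/2,\\
(\sigma^2/n)^{2\alpha/(2\alpha+1)}+n^{-2\alpha},&\alpha<1/2.
\end{cases}
\]
For $\alpha>1/2$, additional smoothness does not improve the rate. For $\alpha<1/2$ and fixed $\sigma>0$, we obtain the usual rate for Gaussian noise of constant variance, so that conditional moment assumptions are superfluous for these classes.

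\begin{rmk}
Consider an individual convex class with $\gamma_2$ of the order of $\gamma_1$. The two theorems match as soon as $\Gamma_k\lesssim\max_{j\le k}j\gamma_{j+1}^2$, in particular for every $\alpha\neq1/2$. They always match up to a factor of order $\log n$. No function of the shattering numbers can be exact for every class. Indeed, the unit ball of $\ell^2$ has $\gamma_k=k^{-1/2}$ and admits the rate $\sigma/\sqrt n+1/n$ \cite{SST}, while the hyperrectangle with the same shattering numbers requires the logarithms displayed above.
\end{rmk}

\begin{rmk}
The factor in front of the approximation error in Theorem~\ref{th:main} cannot be made equal to one. For a hyperrectangle with $\alpha=1/p$, Theorem~7 of \cite{RST} bounds the minimax value of $\E R(\hf)-\inf_\cF R$ from below by a multiple of $n^{-1/(p-1)}$. For $p>4$ this is of larger order than our remainder $n^{-2/(2+p)}$.

The estimator is not meant for computation, and the constants produced by the proof are very large.
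\end{rmk}

\section{A recursive min-max estimator}\label{sec:est}

\subsection{Comparing two functions}

The least squares estimator compares $f$ and $f'$ by correlating the data with $f-f'$. We replace $f-f'$ by a vector $U(f,f')$ that retains a fixed share of its signal and is much less sensitive to the noise. In the next statement, $y$ is a fixed vector of residuals, of which only a part is seen.

\begin{prop}\label{pr:core}
Let $\cG$ be a finite subset of $\R^N$, viewed as a class of functions on $\{1,\dots,N\}$, with $L^\infty$ diameter at most $H$. Let $\Gamma\ge H^2/4$ bound the sum of its squared shattering numbers, and let $\La\ge1$. There is a rule which, from a set $I_1\subset\{1,\dots,N\}$ and values $(y_i)_{i\in I_1}$, produces vectors $U(f,f')\in\R^N$, for $f,f'\in\cG$, with the following properties. Let $y\in[-\La H,\La H]^N$, let $I$ be the complement of $I_1$, and put
\[
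T=\La\Gamma+\|y\|^2/\La .
\]
\begin{enumerate}
\item[(a)] $U(f',f)=-U(f,f')$, and $|U_i(f,f')|\le2|f_i-f'_i|$ for all $i$.
\item[(b)] $\langle U(f,f'),f-f'\rangle_I\ge\frac14\|f-f'\|_I^2-\kappa T$.
\item[(c)] Let each index belong to $I_1$ independently with probability $1/3$, and let $e_1,\dots,e_N$ be independent uniform signs, independent of $I_1$. Then
\[
\Xi=\max_{f,f'\in\cG}\Big\{\sum_{i\in I}e_iy_iU_i(f,f')-\tfrac1{128}\|f-f'\|_I^2\Big\}
\]
satisfies $\E\exp\big[(\Xi-\kappa T)/(\kappa\La H^2)\big]\le1$.
\end{enumerate}
\end{prop}
\begin{proof}
See Section~\ref{sec:pcore}.
\end{proof}

\subsection{Prediction on a finite set of inputs}\label{sec:trans}

Consider $N$ pairs $(X_i,Y_i)$, an integer $k$, and $\La\ge\max(1,N/k)$. Let $g$ be a fixed \emph{pilot} function such that $|g-f|\le H$ for all $f\in\cF$. We identify a function with the vector of its values at $X_1,\dots,X_N$.

By Lemma~\ref{le:net}, there is a subset $\cG$ of $\cF$, depending only on the inputs, such that
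\begin{equation}\label{eq:net}
\log|\cG|\lesssim k,\qquad\sup_{f\in\cF}\min_{f'\in\cG}\|f-f'\|^2\lesssim N\Gamma_k/k\le\La\Gamma_k .
\end{equation}
This subset shatters at most $\log_2|\cG|$ points. As $\Gamma_k/k$ is nonincreasing, Proposition~\ref{pr:core} applies to it with $\Gamma=\kappa\Gamma_k$.

Assign each index independently and uniformly to one of three sets $I_1$, $I_2$, $I_3$, and put $I=I_2\cup I_3$. Define truncated residuals and surrogate outputs by
\[
y_i=\big\{[Y_i-g(X_i)]\wedge\La H\big\}\vee(-\La H),\qquad z_i=g(X_i)+2y_i\one(i\in I_2).
\]
With the vectors $U$ built from $(y_i)_{i\in I_1}$, let
\[
\cD(f,f')=\Big\langle U(f,f'),\frac{f+f'}2-z\Big\rangle_I,\qquad
\tilde f\in\arg\min_{f\in\cG}\max_{f'\in\cG}\cD(f,f').
\]
The min-max of an antisymmetric comparison is borrowed from \cite[Section~3]{AC}. The surrogate $z$ is the usual doubly robust substitute for missing outputs \cite{RRZ}. Note that $\tilde f$ does not use the outputs indexed by $I_3$.

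\subsection{The final estimator}\label{sec:final}

Given $m-1$ observations and a new input $x$, list the $m$ inputs in a uniformly random order. Put $x$ in $I_3$, assign the other inputs at random as above, and compute $\tilde f$ with $N=m$. Let $\varphi_m(x)$ be the expectation of $\tilde f(x)$ with respect to the order and the assignment. This function depends symmetrically on the $m-1$ observations.

We define $\hf_{n,k}$ by induction on $n$. Let $\hf_{1,1}$ be any element of $\cF$. For $n\ge2$, split the sample into two parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Compute the pilot $g=\hf_{n_1,k\wedge n_1}$ on the first part, and put $\La=\La_0n/k$, where $\La_0\ge1$ is a numerical constant fixed in Section~\ref{sec:pmain}. Compute $\varphi_m$ from the first $m-1$ observations of the second part. Finally, let $\hf_{n,k}$ be the average of the $\varphi_m$ over $n_2/2<m\le n_2$.

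For each $x$, the number $\hf_{n,k}(x)$ is a convex combination of values $f(x)$ with $f\in\cF$. So $\hf_{n,k}$ can itself serve as a pilot.

\section{Proofs}\label{sec:proofs}

\subsection{Main ideas of the proofs}

\subsubsection{Paying for the noise only once}

Suppose that the conditional variance were known. On the region where the standard deviation of the noise is about $t\sqrt\La$, one could aim at precision $t$, which involves only the shattering dimensions at scales of order $t$ and above. Different scales would concern disjoint regions, and the sum of their costs would give $\Gamma$.

The conditional variance cannot be estimated under our assumption. We only look for the noise that the class can detect. Going from coarse to fine scales, we discard the level sets of differences $f-f'$ on which the observed residuals are too large, in the manner of a Calder\'on--Zygmund decomposition. These sets have small complexity, so that what is seen on $I_1$ remains true on all the indices.

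A level set at height $t$ may still depend on very fine details of $f$ and $f'$. Lemma~\ref{le:round} removes this dependence outside small exceptional sets. We conclude by chaining with a truncation level that decreases along the chain, as in \cite{Oss}.

\subsubsection{Recursion to reach small noise levels}

The residuals contain both the noise and the error of the pilot. The min-max step treats them alike and divides their mean square by $\La$. For $\La_0$ large, the error of the pilot is contracted by a factor $8$, which more than compensates for halving the sample size. The recursion therefore costs only a constant factor, even when $\sigma=0$.

\medskip
To keep track of deviations, we write $Z\preceq(a,b)$ when $\E\exp[(Z-a)/b]\le1$. The rules for this notation are collected in Lemma~\ref{le:exp}.

\subsection{A rounding lemma}

\begin{lemma}\label{le:round}
Let $t>0$ and $\delta_l=16^{-l}t$. To any real sequence $(p_l)_{l\ge1}$ one can associate a sequence $(c_l)_{l\ge1}$, with $c_l$ depending only on $p_1,\dots,p_l$, and a map $r:\R\to\R$, such that $|r(u)-u|\le t/4$ for all $u$, and $r(u)=c_l$ whenever $|u-p_l|\le\delta_l$.
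\end{lemma}
\begin{proof}
Let $J_l=[p_l-\delta_l,p_l+\delta_l]$. We construct $c_l$ by induction so that
\begin{equation}\label{eq:label}
c_l=c_{l'}\quad\text{whenever }l'<l\text{ and }\mathrm{dist}(J_l,J_{l'})\le\delta_l .
\end{equation}
If there is no such $l'$, take $c_l=p_l$. If two indices $l''<l'$ qualify, then $\mathrm{dist}(J_{l'},J_{l''})\le4\delta_l\le\delta_{l'}$, so that $c_{l'}=c_{l''}$. Hence \eqref{eq:label} defines $c_l$ without ambiguity.

Intersecting intervals have the same label. We can therefore put $r=c_l$ on $J_l$, and $r(u)=u$ outside all the intervals. If $u\in J_l$, following \eqref{eq:label} through decreasing indices leads to an index $l'$ with $c_l=p_{l'}$. Along this path the triangle inequality gives $|u-c_l|\le3\sum_{s\ge1}\delta_s=t/5$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:core}}\label{sec:pcore}

In this proof, $v$ is the shattering dimension of $\cG$, and $h,h'$ denote differences of two elements of $\cG$. For integers $j,q\ge0$ and sets of indices $A$, put
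\begin{gather*}
t_j=2^{-j}H,\qquad A_j(h)=\{i:|h_i|>t_j\},\\
M_q=\{i:\La t_{q+1}<|y_i|\le\La t_q\},\qquad\nu(A)=\sum_{i\in A\cap I_1}y_i^2 .
\end{gather*}
A small numerical constant $\theta\in(0,1]$ will be chosen at the end. Until then, the constants implicit in $\lesssim$ do not depend on $\theta$. The first three steps construct $U$, and use only $I_1$ and $(y_i)_{i\in I_1}$.

\subsubsection{Regularized dimensions}

Define
\[
V_j=t_j^{-2}\sum_{s\ge0}2^{-|s-j|}\,t_s^2\,\big[v(t_s/4)+|M_s\cap I_1|+1\big].
\]
If $v(t_s/4)\ge m$, then $t_s$ is at most four times the $m$-th shattering number of $\cG$. Therefore $\sum_st_s^2v(t_s/4)\lesssim\Gamma$. Also $\sum_st_s^2|M_s|\le4\|y\|^2/\La^2$. It follows that
\begin{equation}\label{eq:V}
2V_j\le V_{j+1}\le8V_j,\qquad V_j\ge2^j,\qquad\La\sum_jt_j^2V_j\lesssim T .
\end{equation}
For $t_j/4\le\tau\le H/2$, choose $s\le j$ with $t_s/4\le\tau\le t_s/2$. Then $v(\tau)\le V_s\le2^{s-j}V_j\le V_jt_j/\tau$. As $v$ vanishes above $H/2$, Lemma~\ref{le:ent} applies with $(t,V)=(t_j,V_j)$, for every $j$.

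\subsubsection{Discarding noisy level sets}

Start from two empty sets $C$ and $D$, and run stages $j=0,1,2,\dots$ At stage $j$, as long as there is a pair $(s,h)$ with $0\le s\le j$ and
\[
\nu\big(A_s(h)\setminus C\big)>\La t_j^2\big[\theta|A_{s+1}(h)\cap I|+\La2^{j-s}V_s\big],
\]
select one such pair, add $A_s(h)$ to $C$, and add $A_{s+1}(h)$ to $D$. Each selection enlarges $C$, so there are finitely many. Let $C_j$ and $D_j$ be the two sets at the end of stage $j$. Put $C_{-1}=\emptyset$ and
\[
S_j=\nu(C_j\setminus C_{j-1}),\qquad W_j=V_j+(\La t_j)^{-2}\sum_{s\ge0}2^{-|s-j|}S_s .
\]
Since $\sum_jS_j\le\|y\|^2$, we have
\begin{equation}\label{eq:W}
\La\sum_jt_j^2W_j\lesssim T .
\end{equation}
Summing over the pairs selected at stage $j$ gives
\begin{equation}\label{eq:sel}
\sum_{(s,h)\text{ selected at stage }j}\big[\theta|A_{s+1}(h)\cap I|+\La2^{j-s}V_s\big]\le\frac{S_j}{\La t_j^2}.
\end{equation}
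In particular,
\begin{equation}\label{eq:D}
|D_{j+1}\cap I|\le8\La W_j/\theta .
\end{equation}
Since no pair can be selected at the end of stage $s+l$, we have, for all $s,l\ge0$ and all $h$,
\begin{equation}\label{eq:thin}
\nu\big(A_s(h)\setminus C_{s+l}\big)\le2^{-l}\La t_s^2\big[\theta|A_{s+1}(h)\cap I|+\La V_s\big].
\end{equation}

\subsubsection{Construction of $U$, and proof of (a) and (b)}

Fix $j$. The measure
\[
\omega_j(A)=\sum_{s\ge j+2}2^{j-s}\,\nu\big(A\cap(C_s\setminus C_{s-1})\big)
\]
has total mass at most $\La^2t_j^2W_j$. For $l\ge1$, apply Lemma~\ref{le:ent}(b) to this measure, at scale $t_{j+4l+1}$ and with $p=2^{-54l}$. We obtain a map $\pi_{j,l}:\cG\to\cG$ such that, for all $f\in\cG$,
\begin{equation}\label{eq:pi}
\omega_j\big(A_{j+4l+1}(f-\pi_{j,l}f)\big)\le2^{-54l}\La^2t_j^2W_j,
\qquad\log|\pi_{j,l}(\cG)|\lesssim2^{13l}V_j .
\end{equation}
The second bound uses $l^2V_{j+4l+1}\le8l^22^{12l}V_j$.

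For each index $i$, apply Lemma~\ref{le:round} with $t=t_j$ and $p_l=(\pi_{j,l}f)_i$, and call $(r_jf)_i$ the rounded value of $f_i$. Then $\|r_jf-f\|_\infty\le t_j/4$. Moreover, for $i\notin A_{j+4l}(f-\pi_{j,l}f)$, the value $(r_jf)_i$ is determined by $\pi_{j,1}f,\dots,\pi_{j,l}f$. Define, coordinate by coordinate,
\begin{gather*}
u_j(f,f')=\mathrm{sign}(r_jf-r_jf')\,\one\big(|r_jf-r_jf'|>\tfrac32t_j\big)\,(1-\one_{D_{j+1}}),\\
U(f,f')=\sum_{j\ge0}t_j\,u_j(f,f').
\end{gather*}

Let $h=f-f'$. The vector $u_j(f,f')$ is supported in $A_j(h)\setminus D_{j+1}$, and equals $\mathrm{sign}(h)$ on its support. This support contains every $i\notin D_{j+1}$ with $|h_i|>2t_j$. Property (a) follows by summing a geometric series. If $h_i\neq0$, consider the $j$ such that $2t_j<|h_i|\le4t_j$. Either $i\in D_{j+1}$, or $U_ih_i\ge t_j|h_i|\ge h_i^2/4$. Hence
\[
\tfrac14\|h\|_I^2\le\langle U(f,f'),h\rangle_I+4\sum_jt_j^2|D_{j+1}\cap I| .
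\]
By \eqref{eq:W} and \eqref{eq:D}, the last term is at most $\kappa T/\theta$. This gives (b) once $\theta$ is fixed.

\subsubsection{From the observed residuals to all the residuals}

From now on, $I_1$ is random. For $j,l\ge0$ and differences $h,h'$, consider
\begin{equation}\label{eq:E}
\begin{aligned}
E&=\big(A_j(h)\cap A_{j+4l}(h')\big)\setminus D_{j+1},\\
E^+&=\big(A_{j+1}(h)\cap A_{j+4l+1}(h')\big)\setminus C_{j+1}.
\end{aligned}
\end{equation}
We show that there is a random variable $\xi_1\ge0$ with $\E e^{\xi_1}\le2$ such that, for all these sets and all $q\ge j$,
\begin{equation}\label{eq:gen}
|E\cap M_q|\lesssim|E^+\cap M_q\cap I_1|+\xi_1+2^{12l}(q-j+1)^2W_j .
\end{equation}

For each $q$ and $s$, fix a partition of $\cG$ into the smallest possible number of cells of $L^\infty$ diameter at most $t_s/8$ on $M_q$, and a representative in each cell. These choices do not depend on $I_1$. For $h=f-f'$, let $\bar h$ be the difference of the representatives of $f$ and $f'$. The set $K=\{i\in M_q:|\bar h_i|>3t_s/4\}$ satisfies
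\begin{equation}\label{eq:sand}
A_s(h)\cap M_q\subset K\subset A_{s+1}(h).
\end{equation}
Let $\mathcal K_{q,s}$ be the family of these sets.

Call \emph{letter} a pair $(s,K)$ with $K\in\mathcal K_{q,s}$, and give it the cost $\log(2^{s+2}|\mathcal K_{q,s}|)$. A \emph{word} made of $m\ge2$ letters describes the set $(K_1\cap K_2)\setminus(K_3\cup\dots\cup K_m)$, and the empty word describes $M_q$. The cost of a word is the sum of the costs of its letters. For each $q$, the sum of $e^{-\mathrm{cost}}$ is at most $1/2$ over letters, hence at most $2$ over words.

For a fixed set $F$, we have $\E e^{-|F\cap I_1|}=(\frac23+\frac1{3e})^{|F|}\le e^{-|F|/5}$. Writing $F$ for the set described by a word, we deduce that
\[
\xi_1=\sup_{q,\ \mathrm{words}}\Big[\tfrac15|F|-|F\cap I_1|-\mathrm{cost}-(q+2)\log2\Big]_+
\]
satisfies $\E e^{\xi_1}\le2$.

The empty word gives $|M_q|\lesssim V_q+\xi_1$. This proves \eqref{eq:gen} when $\xi_1\ge V_q$. Otherwise $|M_q|\lesssim V_q$. In that case Lemma~\ref{le:ent}(a), at scale $t_{s+3}$, and \eqref{eq:V} show that a letter $(s,K)$ costs at most
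\[
\kappa V_s\big[1+(q-s)_+\big]^2 .
\]
Form the word whose letters are associated by \eqref{eq:sand} with $(j,h)$, with $(j+4l,h')$, and with the pairs selected at stages $j'\le j+1$. The set it describes lies between $E\cap M_q$ and $E^+\cap M_q$. The first two letters cost at most $\kappa2^{12l}(q-j+1)^2V_j$. For a pair of scale $s$ selected at stage $j'$, we have
\[
1+(q-s)_+\le(q-j+1)(j+2-j')(j'-s+1)
\]
and $(j'-s+1)^2\lesssim2^{j'-s}$. By \eqref{eq:sel}, the remaining letters cost at most
\[
\kappa(q-j+1)^2\sum_{j'\le j+1}(j+2-j')^2\frac{S_{j'}}{\La^2t_{j'}^2}\lesssim(q-j+1)^2W_j .
\]
Finally $q+2\lesssim(q-j+1)V_j$, and \eqref{eq:gen} follows.

\subsubsection{The noise carried by exceptional sets}

Fix $j$, and put
\[
Q_j(h)=W_j+\xi_1+\theta|A_{j+2}(h)\cap I|/\La .
\]
Call the set $E$ in \eqref{eq:E} \emph{exceptional of level $l$ for $h$} if either $l=0$ and $h'=h$, or $l\ge1$ and $h'=f''-\pi_{j,l}f''$ for some $f''\in\cG$. For such a set,
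\[
\nu(E^+)\lesssim2^{-27l}\La^2t_j^2Q_j(h).
\]
Indeed, the part of $E^+$ outside $C_{j+1+27l}$ is controlled by \eqref{eq:thin} with $s=j+1$. The other part is empty if $l=0$. If $l\ge1$, we have $\nu\le2^{27l+1}\omega_j$ on that part, and \eqref{eq:pi} applies.

Multiply \eqref{eq:gen} by $\La^2t_q^2$ and sum over $q\ge j+20l$. On $M_q$ we have $y_i^2\le\La^2t_q^2\le4y_i^2$. Since $2^{-40l}2^{12l}(20l+1)^2\lesssim2^{-27l}$, we obtain
\begin{equation}\label{eq:exc}
\sum_{i\in E}y_i^2\,\one\big(|y_i|\le\La t_{j+20l}\big)\lesssim2^{-27l}\La^2t_j^2Q_j(h).
\end{equation}

\subsubsection{Chaining, and proof of (c)}

For fixed $j$ and $l\ge1$, partition the pairs $(f,f')$ into cells according to the values of $\pi_{j,l'}f$ and $\pi_{j,l'}f'$ for $l'\le l$. In each cell, choose a representative minimizing $|A_{j+2}(f-f')\cap I|$.

Given a pair $(f,f')$, write $h=f-f'$ and $u=u_j(f,f')$. Let $u^{(l)}$ be the value of $u_j$ at its representative of level $l$, and let $u^{(0)}=0$. The support of $u-u^{(l)}$ is covered by at most eight exceptional sets of level $l$, each one for $h$ or for the difference of the representative pair. For $l=0$ this is clear. For $l\ge1$, an index in this support belongs to the support of $u$ or of $u^{(l)}$. By the rounding property, it also belongs to $A_{j+4l}(f''-\pi_{j,l}f'')$ for one of the four functions $f''$ involved. The choice of the representative and \eqref{eq:exc} then give
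\begin{equation}\label{eq:approx}
\sum_iy_i^2\big(u_i-u_i^{(l)}\big)^2\,\one(|y_i|\le b_l)\lesssim2^{-27l}\La^2t_j^2Q_j(h),
\end{equation}
where $b_l=\La t_{j+20l}$.

For $l\ge0$, define the link $w^{(l)}_i=y_i\big(u_i^{(l+1)}-u_i^{(l)}\big)\one(|y_i|\le b_{l+1})$. When $b_{l+1}<|y_i|\le b_l$, we have $y_iu_i=y_i(u_i-u_i^{(l)})+\sum_{l'\ge0}w_i^{(l')}$. Therefore
\begin{multline}\label{eq:chain}
\sum_{i\in I}e_iy_iu_i\le\sum_i|y_i|\one(|y_i|>\La t_j)\\
+\sum_{l\ge0}\ \sum_{i:\,b_{l+1}<|y_i|\le b_l}|y_i|\,\big|u_i-u_i^{(l)}\big|
+\sum_{l\ge0}\langle e,w^{(l)}\rangle_I .
\end{multline}
The numbers $u_i-u_i^{(l)}$ are integers. So the $l$-th term of the second sum is at most the left-hand side of \eqref{eq:approx} divided by $b_{l+1}$, hence at most $\kappa2^{-7l}\La t_jQ_j(h)$.

For the third sum, \eqref{eq:approx} at levels $l$ and $l+1$ gives $\|w^{(l)}\|^2\lesssim2^{-27l}\La^2t_j^2Q_j(h)$. The link is determined by the cell of level $l+1$. By \eqref{eq:pi}, the number $n_{j,l}$ of possible links satisfies $\log n_{j,l}\lesssim2^{13l}V_j$. For fixed $w$, we have $\E\exp[\langle e,w\rangle_I^2/(4\|w\|_I^2)]\le\sqrt2$, with the convention $0/0=0$. Conditioning on $I_1$, we see that
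\[
\xi_2=\sup_{j,\,l,\ \mathrm{links}\ w}\bigg[\frac{\langle e,w\rangle_I^2}{4\|w\|_I^2}-\log\big(2^{j+l+2}n_{j,l}\big)\bigg]_+
\]
satisfies $\E e^{\xi_2}\le3$. Moreover
\[
\langle e,w^{(l)}\rangle_I\lesssim\|w^{(l)}\|\sqrt{2^{13l}V_j+\xi_2}\lesssim2^{-7l}\La t_j\big[Q_j(h)+\xi_2\big].
\]

Multiply \eqref{eq:chain} by $t_j$ and sum over $j$. Two geometric series give
\[
\sum_jt_j\sum_i|y_i|\one(|y_i|>\La t_j)\le\frac{2\|y\|^2}\La,\qquad
\sum_jt_j^2|A_{j+2}(h)\cap I|\lesssim\|h\|_I^2 .
\]
Using \eqref{eq:W}, we conclude that, for all $f,f'\in\cG$,
\[
\sum_{i\in I}e_iy_iU_i(f,f')\le\kappa\big[T+\La H^2(\xi_1+\xi_2)+\theta\|f-f'\|_I^2\big],
\]
where $\kappa\ge1$ does not depend on $\theta$. Take $\theta=1/(128\kappa)$. Since $\xi_1+\xi_2\preceq(\log6,2)$ and $\La H^2\le4T$, property (c) follows. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:pmain}

We may assume that $\inf_\cF R<\infty$. Fix $f^*\in\cF$ with $R(f^*)\le\inf_\cF R+H^2/n$, and put $\Delta^2=\|f^*-\freg\|_P^2=R(f^*)-R(\freg)$.

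\subsubsection{The min-max step}

\begin{lemma}\label{le:trans}
In the setting of Section~\ref{sec:trans}, with $N$ independent observations drawn from $P$,
\[
\|\tilde f-f^*\|_I^2\preceq\Big(\kappa\big[N\Delta^2+\La\Gamma_k+NR(g)/\La\big],\ \kappa\La H^2\Big).
\]
\end{lemma}
\begin{proof}
Call a random variable \emph{small} if it satisfies the stated bound for some numerical constant. Sums and numerical multiples of small variables are small. The variables $y_i^2/\La$ are independent, lie in $[0,\La H^2]$ and have mean at most $R(g)/\La$. By Lemma~\ref{le:exp}(c), $T$ is small. By Proposition~\ref{pr:core}(c), applied conditionally on the observations, so is $\Xi$.

Put $\eta_i=g(X_i)+\E(y_i|X_i)$ and
\[
\Xi'=\max_{f,f'\in\cG}\Big\{\langle U(f,f'),z-\eta\rangle_I-\tfrac1{32}\|f-f'\|_I^2\Big\}.
\]
Condition on the inputs, on $I_1$ and on the outputs indexed by $I_1$. Then $U$ is fixed, and the $z_i$, $i\in I$, are independent with means $\eta_i$. For any nondecreasing convex function $\Phi$, symmetrization gives
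\[
\E\Phi(\Xi')\le\E\Phi\Big(\max_{f,f'}\Big\{4\sum_{i\in I_2}e_iy_iU_i(f,f')-\tfrac1{32}\|f-f'\|_I^2\Big\}\Big)\le\E\Phi(4\Xi).
\]
The last step is Jensen's inequality with respect to $(e_i)_{i\in I_3}$. Hence $\Xi'$ is small.

Next let $\psi(u)=\min(u^2,H|u|)$ and $\Psi=\sum_i\psi(\eta_i-f^*_i)$. The terms of $\Psi$ are independent and at most $2\La H^2$. Since $(|u|-\La H)_+\le u^2/(4\La H)$, we have $\E|\eta_i-\freg(X_i)|\le R(g)/(4\La H)$. As $\psi(u+u')\le4\psi(u)+4\psi(u')$, each term of $\Psi$ has mean at most $4\Delta^2+R(g)/\La$. So $\Psi$ is small.

Let $f^\circ$ be a point of $\cG$ nearest to $f^*$. By \eqref{eq:net}, $\|f^\circ-f^*\|^2$ is small. For $f\in\cG$, with $h=f-f^\circ$ and $U=U(f,f^\circ)$,
\[
\cD(f,f^\circ)=\tfrac12\langle U,h\rangle_I+\langle U,f^\circ-f^*\rangle_I-\langle U,\eta-f^*\rangle_I-\langle U,z-\eta\rangle_I .
\]
Since $|U_i|\le2|h_i|\le2H$, we have $|U_iu|\le h_i^2/32+32\psi(u)$ for every real $u$. We use this for the second and third terms, and Proposition~\ref{pr:core}(b) for the first. This gives, for all $f\in\cG$,
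\[
\cD(f,f^\circ)\ge\tfrac1{32}\|f-f^\circ\|_I^2-Z,
\]
where $Z=\kappa T+32\|f^\circ-f^*\|^2+32\Psi+\Xi'$ is small. By antisymmetry, $\max_f\cD(f^\circ,f)\le Z$. The definition of $\tilde f$ then gives $\cD(\tilde f,f^\circ)\le Z$, and therefore $\|\tilde f-f^\circ\|_I^2\le64Z$. The triangle inequality concludes the proof.
\end{proof}

\subsubsection{Passing to the risk}

This step follows the forward and reverse martingale argument of \cite{ACSZ}. Condition on the first part of the sample, so that $g$ is fixed, and renumber the second part as $Z_1,\dots,Z_{n_2}$.

For $i\le m$, let $\varphi_m^{(i)}$ be the function of Section~\ref{sec:final} computed from $Z_1,\dots,Z_m$ with $Z_i$ left out. Thus $\varphi_m^{(m)}=\varphi_m$. Put
\[
L_m=(\varphi_m-f^*)^2(X_m)\in[0,H^2],\qquad
\bar L_m=\frac1m\sum_{i=1}^m\big(\varphi_m^{(i)}-f^*\big)^2(X_i).
\]
Compute $\tilde f$ from $Z_1,\dots,Z_m$ listed in random order. Then $\varphi_m^{(i)}(X_i)$ is the expectation of $\tilde f(X_i)$ given the observations and given that $X_i$ is assigned to $I_3$. This event has probability $1/3$, so that
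\[
\bar L_m\le\frac3m\,\E\big(\|\tilde f-f^*\|_I^2\,\big|\,Z_1,\dots,Z_m\big).
\]
For $n_2/2<m\le n_2$, we have $m>n/4$ and $\La\ge m/k$. Lemmas~\ref{le:trans} and~\ref{le:exp}(b) give
\begin{equation}\label{eq:loo}
\bar L_m\preceq\Big(\kappa\big[\Delta^2+\La\Gamma_k/n+R(g)/\La\big],\ \kappa\La H^2/n\Big).
\end{equation}

Given $Z_1,\dots,Z_{m-1}$, the mean of $L_m$ is $\|\varphi_m-f^*\|_P^2$. Let $\mathcal B_m$ be the $\sigma$-field generated by the unordered family $Z_1,\dots,Z_m$ and by $Z_{m+1},\dots,Z_{n_2}$. These $\sigma$-fields decrease with $m$. The variable $L_m$ is $\mathcal B_{m-1}$-measurable, and $\E(L_m|\mathcal B_m)=\bar L_m$. Applying Lemma~\ref{le:exp}(c) in both directions of time, we get
\[
\sum_m\big(\tfrac12\|\varphi_m-f^*\|_P^2-L_m\big)\preceq(0,H^2),\qquad\sum_m(L_m-2\bar L_m)\preceq(0,H^2).
\]
The sums run over $n_2/2<m\le n_2$ and have at least $n/4$ terms. We add these two bounds to twice the sum of the bounds \eqref{eq:loo}, and use the convexity of the squared norm. Conditionally on $g$, this gives
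\begin{equation}\label{eq:step}
\|\hf_{n,k}-f^*\|_P^2\preceq\Big(\kappa_0\Big[\Delta^2+\La_0\frac{\Gamma_k}k+\frac{kR(g)}{\La_0n}\Big],\ \kappa_0\La_0\frac{H^2}k\Big),
\end{equation}
where the numerical constant $\kappa_0\ge1$ does not depend on $\La_0$.

\subsubsection{The induction}

Take $\La_0=16\kappa_0$, and put
\[
\mathcal E_{n,k}=\|\hf_{n,k}-f^*\|_P^2,\qquad a_{n,k}=\Delta^2+\frac{\Gamma_k}k+\frac{\sigma^2k}n,\qquad k_1=k\wedge n_1 .
\]
We have $R(g)\le\sigma^2+2\Delta^2+2\mathcal E_{n_1,k_1}$. Hence \eqref{eq:step} yields, for a numerical constant $\kappa_1\ge2$,
\[
\mathcal E_{n,k}-\tfrac18\mathcal E_{n_1,k_1}\preceq\big(\kappa_1a_{n,k},\ \kappa_1H^2/k\big).
\]
With $f^*$ held fixed, we prove by induction on the sample size that
\[
\mathcal E_{n,k}\preceq(2\kappa_1a_{n,k},\ 2\kappa_1H^2/k)\qquad\text{for all }k\le n.
\]
This holds for $n=1$, since $\mathcal E_{1,1}\le H^2=4\Gamma_1$. For $n\ge2$, we have $n_1\ge n/3$ and $k/3\le k_1\le k$. Thus $a_{n_1,k_1}\le3a_{n,k}$ and $1/k_1\le3/k$. The induction step follows from $1+6/8\le2$.

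Finally $R(\hf_{n,k})-R(\freg)\le2\mathcal E_{n,k}+2\Delta^2$, and Lemma~\ref{le:exp}(a) gives the theorem. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:plower}

As in \cite[Appendix~A]{AC}, we concentrate the noise on a set of small probability. Take a box contained in $\cF$, numbers $0<\beta\le p\le1/m$, and $e\in\{-1,1\}^m$. Let $X=x_i$ with probability $p$ for each $1\le i\le m$, and $X=x_0$ otherwise. At $x_0$, let $Y=a_0$. At $x_i$, let $Y=a_i+e_iw_ip/\beta$ with probability $\beta/p$, and $Y=a_i$ otherwise. Then $\freg\in\cF$, and
\[
R(\freg)=p\,(p/\beta-1)\sum_iw_i^2 .
\]
Draw $e$ uniformly. With probability $(1-\beta)^n$, no observation reveals $e_i$, and $e_i$ is then uniform given the sample. So, for any estimator, the event $e_i[\hf(x_i)-a_i]\le0$ has probability at least $(1-\beta)^n/2$. On this event, $x_i$ contributes at least $pw_i^2$ to the excess risk.

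We make two choices of the parameters, and abbreviate $\mathcal M_n(\cF,\sigma,\eps)$ to $\mathcal M$. We may assume $B_1>0$.

First, let $k$ be the smallest integer at most $n$ with $B_k/k\le\sigma^2k/n$, or $k=n$ if there is none. Take a box with $m\le k$, and put $p=1/k$ and $\beta=1/n$. Then $R(\freg)\le\sigma^2$ in both cases. The proportion of $\sum_iw_i^2$ on which the above events occur has mean at least $1/8$. It is therefore at least $1/16$ with probability at least $1/15>\eps$. Hence $\mathcal M\ge B_k/(16k)$. If $k\ge2$, the definition of $k$ gives
\[
\frac{B_{k-1}}{k-1}+\frac{\sigma^2(k-1)}n\le\frac{2B_{k-1}}{k-1}\le\frac{4B_k}k .
\]
In all cases,
\begin{equation}\label{eq:low1}
\mathcal M\gtrsim B_1\wedge\min_{k\le n}\big(B_k/k+\sigma^2k/n\big).
\end{equation}

Secondly, take $m=1$, $\beta=1-(4\eps)^{1/n}$ and $p=1\wedge\max\big(\beta,\sigma\sqrt{\beta/B_1}\big)$. Again $R(\freg)\le\sigma^2$. The excess risk is at least $pw_1^2$ with probability at least $2\eps$, so that $\mathcal M\ge pB_1$. With $t=\logeps$, we have $\beta\gtrsim1\wedge(t/n)$. Therefore
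\begin{equation}\label{eq:low2}
\mathcal M\gtrsim B_1\wedge\Big(\frac{B_1t}n+\sigma\sqrt{\frac{B_1t}n}\Big)\gtrsim B_1\wedge\min_{k\le n}\Big(\frac{B_1t}k+\frac{\sigma^2k}n\Big).
\end{equation}
For the last step, take $k=n\wedge\lceil\sqrt{nB_1t}/\sigma\rceil$ if $\sigma^2\le nB_1t$, with $k=n$ when $\sigma=0$. If $\sigma^2>nB_1t$, the middle expression equals $B_1$.

Removing the smallest side of a box shows that $B_k/k$ is nonincreasing. Using the larger of the two minimizers in \eqref{eq:low1} and \eqref{eq:low2}, we obtain $\mathcal M\gtrsim\rho_n(B)$.

Finally, suppose that a convex class shatters $j+1$ points with margin $\tau$. The convex hull of the $2^{j+1}$ shattering functions, restricted to these points, contains the cube $\prod_i[a_i-\tau,a_i+\tau]$. Otherwise some linear form would be larger at a point of the cube than on the hull, and the function associated with the signs of its coefficients would contradict this. Holding one coordinate fixed gives a box with $j$ half-sides equal to $\tau$. \qed

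\appendix

\section{Some standard bounds on entropy and exponential moments}

Put $\ell(u)=\log^2(e^2+u)$. Then $\ell(uu')$ is at most $\ell(u)\ell(u')$ and at most $2\ell(u)+2\ell(u')$. The map $x\mapsto x\ell(m/x)$ is increasing. Estimates like the next two go back to \cite{ABCH,MV,RV}. The halving argument used below is that of \cite{AHHM}.

\begin{lemma}\label{le:ent}
Let $\cG$ be a bounded subset of $\R^N$, and let $t,V>0$. Assume that its shattering dimension satisfies $v(\tau)\le Vt/\tau$ for all $\tau\ge t/4$.
\begin{enumerate}
\item[(a)] Given at most $m$ coordinates, $\cG$ can be partitioned into at most $\exp[\kappa V\ell(m/V)]$ cells of $L^\infty$ diameter at most $t$ on these coordinates.
\item[(b)] Let $\omega$ be a measure of total mass $|\omega|$ on the coordinates, and let $0<p\le1$. There is a map $\pi:\cG\to\cG$ with $\log|\pi(\cG)|\lesssim V\ell(1/p)$ and $\omega(|f-\pi f|>t)\le p|\omega|$ for all $f\in\cG$.
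\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider a part of $\cG$ contained, on the given coordinates, in a cube of center $c$ and half-side $\tau$. The pattern of $f$ at $i$ is $+$ if $f_i\ge c_i+\tau/3$, is $-$ if $f_i\le c_i-\tau/3$, and is undefined otherwise. For a family $\mathcal P$ of patterns, let $s(\mathcal P)$ count the sets of coordinates on which $\mathcal P$ realizes all sign vectors. Let $\mathcal P_\pm$ be the subfamilies with value $\pm$ at a coordinate $i$. Then $s(\mathcal P)\ge s(\mathcal P_+)+s(\mathcal P_-)$, because a set counted for both subfamilies can be enlarged by $i$.

Given $f$, start from the family of all patterns and scan the coordinates in order. At each one, guess the sign whose subfamily has the larger value of $s$. If $f$ has the opposite sign, record the coordinate, reverse the guess, and restrict the family to the sign of $f$. Each record at least halves $s$. The records determine a full sign vector $e$, which agrees with the pattern of $f$ wherever the latter is defined. So $f$ lies in the cube of center $c+\tau e/3$ and half-side $2\tau/3$.

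Let $w\le v(\tau/3)$ be the largest size of a set counted initially. If $w=0$, nothing is recorded. Otherwise the initial value of $s$ lies between $2^w$ and $(em/w)^w$. There are at most $u=\lfloor\log_2s\rfloor$ records, where $w\le u\le m$. The number of possible sets of records is at most $(em/u)^u\le\exp[\kappa w\ell(m/w)]$.

Apply this with $\tau=(t/2)(3/2)^i$, from a large $i$ down to $i=1$. At step $i$ we have $w\le4V(2/3)^{i-1}$. The logarithm of the final number of cells is at most $\kappa V\ell(m/V)\sum_i(2/3)^ii^2$.

(b) Let $\mathcal A\subset\cG$ be finite, with $|\mathcal A|\ge2$ and $\omega(|f-f'|>t)>p|\omega|$ for distinct $f,f'\in\mathcal A$. Draw $m=\lceil2p^{-1}\log|\mathcal A|\rceil$ coordinates from $\omega/|\omega|$. With positive probability, any two elements of $\mathcal A$ differ by more than $t$ at one of them. By (a), the number $x=V^{-1}\log|\mathcal A|$ satisfies
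\[
x\lesssim\ell(4x/p)\le2\ell(4x)+2\ell(1/p).
\]
Hence $x\lesssim\ell(1/p)$. A maximal separated set can therefore be taken as the range of $\pi$.
\end{proof}

\begin{lemma}\label{le:net}
For any $N$ inputs and any $k\ge1$, there is $\cG\subset\cF$ with $\log|\cG|\lesssim k$ and $\min_{f'\in\cG}\|f-f'\|^2\lesssim N\Gamma_k/k$ for all $f\in\cF$.
\end{lemma}
\begin{proof}
Put $r^2=\Gamma_k/k$. For $\tau>r\ge\gamma_k$, we have $v(\tau)<k$, hence $v(\tau)\le kr^2/\tau^2$. For $i\ge0$, apply Lemma~\ref{le:ent}(b) to the counting measure, with $t=2^{i+3}r$, $V=4^{-i}k$ and $p=8^{-i}$. This gives maps $\pi_i$. Keep one function for each value of $(\pi_if)_{i\ge0}$. The logarithm of the number of values is at most $\kappa k\sum_i4^{-i}(i+1)^2$.

Two functions with the same value differ by more than $2^{i+4}r$ on at most $2\cdot8^{-i}N$ coordinates, for every $i$. Their squared distance is therefore at most $\kappa Nr^2$.
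\end{proof}

\begin{lemma}\label{le:exp}
\begin{enumerate}
\item[(a)] If $Z\preceq(a,b)$, then $Z\le a+b\logeps$ with probability at least $1-\eps$. The relation remains true when $a$ or $b$ is increased, and $cZ\preceq(ca,cb)$ for $c>0$. If also $Z'\preceq(a',b')$, then $Z+Z'\preceq(a+a',b+b')$.
\item[(b)] If $Z\preceq(a,b)$, any conditional expectation of $Z$ satisfies the same bound.
\item[(c)] Let $(L_m)$ be a finite adapted sequence with values in $[0,b]$, and let $\mu_m$ be the mean of $L_m$ given the past. Then
\[
\sum_m(L_m-2\mu_m)\preceq(0,b)\quad\text{and}\quad\sum_m(\mu_m/2-L_m)\preceq(0,b).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the inequalities of Markov, Jensen and H\"older. For (c), use $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$, and take successive conditional expectations.
\end{proof}

\end{document}
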